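\documentclass[10pt,journal,onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{A Short Stability Proof for the Group Suppression Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
A peer-to-peer network whose peers leave on completing the file can become unstable because one piece grows scarce. Bilgen and Wagner introduced the \textit{group suppression protocol} as a remedy. They proved that, for a file of two pieces, it makes the network positive recurrent for all positive arrival and upload rates. Their proof uses a piecewise quadratic potential function and a long case analysis. We prove the same theorem in less than a page. Our potential function is the number of missing pieces plus a bounded correction, and the suppression rule enters through one inequality for the total download rate. A separate argument along the same lines proves their conjecture that the protocol is stable for every number of pieces $k\geq 2$. Both results concern the centralized protocol in the Markov model with Poisson arrivals of empty peers, random contacts and one fixed seed.

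\begin{IEEEkeywords}
peer-to-peer, group suppression, stability, Foster-Lyapunov criterion, missing piece, non-persistent peers.
\end{IEEEkeywords}

\section{Introduction}\label{sect:intro}
Peer-to-peer file sharing splits a file into pieces so that a peer can serve others before its own download is over. Upload capacity then grows with the population, but it can be used only if peers hold pieces that other peers need. Hajek and Zhu \cite{HajekZhu} showed how this can fail when peers are \textit{non-persistent}, that is, when they leave as soon as they have the file. Under random contacts, if peers arrive faster than the fixed seed can upload, the network fills with peers who all lack the same piece. This is the \textit{missing piece syndrome}.

The group suppression protocol of Bilgen and Wagner \cite{BW,BWjournal} counters the syndrome by restricting the uploads of the most populous group of identical peers and by directing the seed to the peers with the fewest pieces. The main theorem of \cite{BW} says that, for a file of two pieces, the network is then stable for all positive rates. The proof there, which is the only one we know of, uses a sum of three squares of piecewise linear functions. Five constants are chosen subject to ten conditions, and the drift is estimated in eleven cases, with the remaining cases following by symmetry. Stability for more pieces is left as a conjecture.

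We give a much shorter proof of that theorem. The starting point is that the number of missing pieces already has negative drift, except when one of the two pieces is held by a bounded number of peers. A bounded correction takes care of those states. The constants are explicit, and once the drift has been computed only two one-line cases remain. The method also extends, with some additional work, to every number of pieces $k\geq2$, which settles the conjecture for the centralized protocol.

Related work and the origin of our ideas are discussed in Section \ref{sect:related}. Section \ref{sect:setup} presents the model, the Main Theorem and the potential function. Section \ref{sect:general} states the result for $k\geq 2$ pieces, and Section \ref{sect:conclusion} concludes. The Main Theorem is proved in Appendix A. Appendix B treats general $k$ and is not needed for the Main Theorem.

\subsection{Other Related Work}\label{sect:related}
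Zhu and Hajek \cite{ZhuHajek} showed that the syndrome disappears if finished peers stay long enough to upload one more piece on average. Norros \textit{et al}. \cite{Norros} studied several two-piece systems with non-persistent peers, mostly through their deterministic limits.

The argument closest to ours is that of O\u{g}uz \textit{et al}. \cite{Oguz} for a different scheme, the common chunk protocol. Their potential function has three ingredients: the number of missing pieces, a penalty for scarce pieces, and a penalty for a shortage of empty peers. They combine it with lower bounds on the total download rate. We borrow this design. Their penalties are proportional to the population and decay exponentially in the counts, whereas ours are bounded.

Reddyvari \textit{et al}. \cite{Reddyvari} proved the stability of mode-suppression, which withholds the most frequent pieces rather than silencing a group. Their potential function contains a truncated linear term in the total number of pieces held, and we apply a term of the same form to each piece. Khan \textit{et al}. \cite{Khan} proved stability for a combination of rarest-first and probabilistic mode-suppression. Both papers record the stability of group suppression for more than two pieces as a conjecture.

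\section{Problem Setup, the Protocol and Main Theorem}\label{sect:setup}
The model is that of \cite{BW}. The file has $k$ pieces, indexed by $[k]=\{1,\dots,k\}$. Peers arrive with no pieces according to a Poisson process of rate $\lambda$, and they depart on obtaining all $k$. One fixed seed holds the whole file and never leaves. The seed is not counted as a peer, and $s$ denotes the number of peers.

The \textit{profile} of a peer is the set of pieces it holds, and the peers with a given profile form a \textit{group}. A group that is strictly larger than every other group is called the \textit{largest club}. There need not be one. Uploads are instantaneous and follow two rules, driven by independent Poisson clocks.
\begin{itemize}
\item At rate $\mu$, each peer contacts one of the $s$ peers, chosen uniformly. It uploads a uniformly chosen piece among those that it holds and the contacted peer lacks, if there is any. However, a member of the largest club uploads only to peers holding strictly more pieces than it does.
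\item At rate $U_s$, the seed chooses uniformly among the peers with the fewest pieces and uploads a uniformly chosen piece that this peer lacks.
\end{itemize}

The vector of group sizes is a continuous-time Markov chain, and it is irreducible. Indeed, the seed alone can empty the network. Conversely, any state can be built from the empty one by admitting its peers one at a time, in nonincreasing order of their numbers of pieces, and letting the seed give each newcomer its profile before the next arrives.

\medskip\noindent
\textbf{Main Theorem} (Bilgen and Wagner \cite{BW})\textbf{:} Let $k=2$. For all $\lambda>0$, $U_s>0$ and $\mu>0$, the Markov chain of the group suppression protocol is positive recurrent.

\medskip\noindent
\textbf{Outline of the proof:}
For a chain with transition rates $q(x,y)$, the drift of a function $V$ is
\[
DV(x)=\sum_{y\neq x}q(x,y)\,[V(y)-V(x)].
\]
The only outside result we use is the following standard criterion.

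\medskip\noindent
\textbf{Foster-Lyapunov Proposition} \cite[Sec.~6.9]{HajekBook}\textbf{:} Consider an irreducible, time-homogeneous, continuous-time Markov chain on a countable set, with finitely many transitions out of each state. Suppose that $V\geq0$, that $\{x:V(x)\leq v\}$ is finite for every $v$, and that for some $\epsilon>0$ we have $DV\leq-\epsilon$ outside a finite set. Then the chain is positive recurrent.

\medskip
For $k=2$ the state is $(n_0,n_1,n_2)$. Here $n_0$ counts the empty peers, and $n_i$, for $i=1,2$, counts the \textit{type $i$} peers, who hold piece $i$ only. With $t^+=\max(t,0)$, our potential function is
\begin{equation}\label{eq:V}
V=(2n_0+n_1+n_2)+3\cdot\ind{n_0=0}+c\,\big[(K-n_1)^++(K-n_2)^+\big].
\end{equation}
In Appendix A we specify $c$ and $K$ and show that $DV\leq-\lambda$ whenever $s\geq 8cK$.

Each term of \eqref{eq:V} has one job. The first counts missing pieces, and it falls quickly when both pieces have at least $K$ holders. The last falls when the seed gives a scarce piece to an empty peer. The middle term covers the states with no empty peer, where it is the next arrival that lowers $V$. The main danger is that the holders of a scarce piece depart, which raises the last term. Group suppression rules this out: a group that uploads makes up at most half of the network, so its uploads are spread over many peers, and only a small share of them reach the few holders of the scarce piece.

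\section{Files with More Than Two Pieces}\label{sect:general}
The following statement is Conjecture 1 of \cite{BW}.

\medskip\noindent
\textbf{Theorem 2:} Let $k\geq2$. For all $\lambda>0$, $U_s>0$ and $\mu>0$, the Markov chain of the group suppression protocol is positive recurrent.

\medskip
The restriction $k\geq2$ is necessary, since for $k=1$ the network is an M/M/1 queue with service rate $U_s$.

With more pieces, the holders of a scarce piece $j$ may collect the other pieces quickly. We therefore track those who also lack a second piece $i$ that is hard to obtain. For distinct $i,j\in[k]$, call a peer
\begin{itemize}
\item a \textit{carrier} if it holds $j$ and lacks $i$;
\item \textit{exceptional} if it holds $i$ or $j$, and its profile is not $[k]\setminus\{j\}$.
\end{itemize}
Every carrier is exceptional, and every peer that is not exceptional lacks $j$. Let $n_A$ be the number of peers with profile $A\subsetneq[k]$, let $N_{ij}$ be the number of exceptional peers, and put
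\[
W=\sum_A (k-|A|)\,n_A,\qquad Z_{ij}=\sum_{A:\ j\in A,\ i\notin A}\frac{n_A}{k-|A|}.
\]
Thus $W$ counts missing pieces, and $Z_{ij}$ counts carriers with weights. The weight of a carrier is the probability that $i$ would be its last piece if it were served by the seed alone. The potential function is
\begin{equation}\label{eq:Vk}
V_k=W+(k+1)\ind{n_\emptyset=0}+\min_{i\neq j}\Big[\tfrac12N_{ij}+c\,(K-Z_{ij})^+\Big].
\end{equation}
The minimum selects a pair with few exceptional peers. Appendix B gives the constants and shows that $DV_k\leq-\lambda$ for all large $s$.

\section{Conclusion}\label{sect:conclusion}
The stability of group suppression for two pieces follows from counting missing pieces and adding a bounded correction. The suppression rule is needed only to ensure that a group holding a strict majority does not upload. A weighted count of the holders of a scarce piece carries the argument over to every $k\geq2$. Our proofs use the exact identity of the largest club and the exact seed rule. They do not cover the decentralized and BitTorrent variants proposed in \cite{BW}.

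\section*{Appendix A: Proof of the Main Theorem}
Take $V$ as in \eqref{eq:V}, with
\[
L=3(\lambda+\mu+U_s),\qquad c=2L/U_s,\qquad K=\lceil 4L/\mu\rceil .
\]
Fix a state with $s\geq 8cK$. Write $m=\min(n_1,n_2)$ and $\{i,j\}=\{1,2\}$.

\medskip\noindent
\textbf{The rates.} No peer holds more than one piece, so the largest club uploads nothing. Hence a given peer lacking piece $i$ receives it from other peers at rate
\[
r_i=\frac{\mu n_i}{s}\,\ind{n_i\leq\max(n_0,n_j)}.
\]
Besides arrivals, there are two kinds of transition. An empty peer becomes type $i$ at rate $u_i$, and a type $i$ peer departs at rate $d_i$, where
\[
u_i=n_0r_i+\frac{U_s}{2}\ind{n_0>0},\qquad d_i=n_ir_j+\frac{U_sn_i}{s}\ind{n_0=0}.
\]
Let $R=u_1+u_2+d_1+d_2$ be the total download rate. If $r_i>0$ then $n_i\leq s/2$, so
\begin{equation}\label{eq:key}
R=U_s+r_1(s-n_1)+r_2(s-n_2)\;\geq\;U_s+\frac{s}{2}(r_1+r_2).
\end{equation}
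For a type with $n_i=m$ we have $r_i=\mu m/s$. Also $d_i\leq n_i(r_j+U_s/s)$. Thus \eqref{eq:key} gives
\begin{equation}\label{eq:two}
R\geq\frac{\mu m}{2}\qquad\text{and}\qquad d_i\leq\frac{2n_iR}{s}.
\end{equation}

\noindent
\textbf{The drift.} An arrival adds two missing pieces and a download removes one, so
\begin{equation}\label{eq:t1}
D(2n_0+n_1+n_2)=2\lambda-R.
\end{equation}
The drift of $\ind{n_0=0}$ is $-\lambda$ if $n_0=0$, is $u_1+u_2\leq\mu+U_s$ if $n_0=1$, and is zero otherwise. Hence
\begin{equation}\label{eq:t2}
3\,D\ind{n_0=0}\leq-3\lambda+L\,\ind{n_0>0}.
\end{equation}
Since $K$ is an integer, the second bound in \eqref{eq:two} gives
\[
D(K-n_i)^+=d_i\ind{n_i\leq K}-u_i\ind{n_i<K}\leq\frac{2KR}{s}-\frac{U_s}{2}\ind{n_0>0,\ n_i<K}.
\]
Summing over $i$ and using $s\geq8cK$ and $cU_s/2=L$, we get
\begin{equation}\label{eq:t3}
c\,D\big[(K-n_1)^++(K-n_2)^+\big]\leq\frac R2-L\,\ind{n_0>0,\ m<K}.
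\end{equation}
Adding \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} yields
\[
DV\leq-\lambda-\frac R2+L\,\ind{n_0>0,\ m\geq K}.
\]

\noindent
\textbf{Case 1:} $m<K$. The last term vanishes, so $DV\leq-\lambda$.

\smallskip\noindent
\textbf{Case 2:} $m\geq K$. By \eqref{eq:two}, $R/2\geq\mu K/4\geq L$, so $DV\leq-\lambda$.

\smallskip
Only finitely many states have $s<8cK$, and the sublevel sets of $V$ are finite because $V\geq s$. The Foster-Lyapunov Proposition now gives the Main Theorem. \hfill$\blacksquare$

\section*{Appendix B: Proof of Theorem 2}
Take $V_k$ as in \eqref{eq:Vk}, with
\[
L=(k+1)(\lambda+\mu+U_s),\qquad c=k(k-1)L/U_s,\qquad K=1+8(L+cU_s)/\mu .
\]
Fix a state with $s\geq1$, and let $R$ be its total download rate. The seed always has a piece to give, so $R\geq U_s$. Fix a pair $(i,j)$ that attains the minimum in \eqref{eq:Vk} at this state, and write $N=N_{ij}$, $Z=Z_{ij}$ and $F=(K-Z)^+$. Below, ``large $s$'' means that $s$ exceeds a threshold depending only on $k,\lambda,\mu,U_s$.

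\medskip\noindent
\textbf{The basic drift bound.} Replacing the minimum by the term for $(i,j)$ leaves $V_k$ unchanged at the present state and cannot lower it elsewhere. This standard replacement therefore gives an upper bound on $DV_k$.

We have $DW=k\lambda-R$. Also $DN\leq R$, since an arrival leaves $N$ unchanged and a download affects one peer. A given peer is contacted at total rate at most $\mu+U_s$, so the drift of $\ind{n_\emptyset=0}$ is at most $\mu+U_s$, and it equals $-\lambda$ when $n_\emptyset=0$. Therefore
\begin{equation}\label{eq:basic}
DV_k\leq-\lambda+L\,\ind{n_\emptyset>0}-\frac R2+c\,DF .
\end{equation}

\noindent
\textbf{The number of exceptional peers.} We claim that
\begin{equation}\label{eq:N}
N\leq\sqrt{2^ksR/\mu}+2cK.
\end{equation}
Let $G$ be a most populous profile, and let $H$ be a most populous profile among the others. Choose $j'\notin G$. If $G$ lacks a second piece, call it $i'$. Otherwise $G=[k]\setminus\{j'\}$, so $H$ lacks some piece other than $j'$, and we call that piece $i'$.

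For the pair $(i',j')$, no peer of profile $G$ is exceptional. Hence $N_{i'j'}\leq s-n_G\leq 2^kn_H$, and no exceptional peer belongs to the largest club. Each exceptional peer holds a piece missing from $G$ or from $H$, so it uploads at rate at least $\mu n_H/s$. Thus
\[
R\geq\frac{\mu N_{i'j'}\,n_H}{s}\geq\frac{\mu N_{i'j'}^2}{2^ks}.
\]
The choice of $(i,j)$ gives $N/2\leq N_{i'j'}/2+cK$, and \eqref{eq:N} follows.

\medskip\noindent
\textbf{The loss of carriers.} Write $DF=\Delta_1+\Delta_2$. Here $\Delta_1$ is the contribution of seed uploads to peers lacking at least two pieces, and $\Delta_2$ is the contribution of all other transitions. A transition changes $Z$ by at most $1$, and it lowers $Z$ only if a carrier receives piece $i$. In particular $\Delta_1\leq U_s$. Moreover, $F$ can increase only if $Z<K+1$. In that case there are at most $k(K+1)$ carriers, since each has weight at least $1/k$.

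Among the transitions counted in $\Delta_2$, a given carrier can receive piece $i$ from three sources.
\begin{itemize}
\item Exceptional peers supply it at rate at most $\mu N/s$.
\item The seed supplies it at rate at most $U_s/s$. Indeed, the seed serves a peer lacking just one piece only when all $s$ peers lack just one piece.
\item The group with profile $[k]\setminus\{j\}$ supplies it at rate at most $r$. Here $r=0$ if this group is the largest club, since no peer holds more than $k-1$ pieces, and $r=\mu n_{[k]\setminus\{j\}}/s$ otherwise.
\end{itemize}
If $r>0$, the last group has at most $s/2$ members, and it holds a piece needed by every peer outside it. So $R\geq U_s+rs/2$, as in \eqref{eq:key}, and $r+U_s/s\leq2R/s$. Using \eqref{eq:N} and $R\geq U_s$, we obtain
\[
\Delta_2\leq k(K+1)\,\frac{\mu N+2R}{s}\leq k(K+1)\left(\sqrt{\frac{2^k\mu}{sU_s}}+\frac{2cK\mu}{sU_s}+\frac2s\right)R .
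\]
Hence $c\Delta_2\leq R/4$ for large $s$, and \eqref{eq:basic} becomes
\begin{equation}\label{eq:final}
DV_k\leq-\lambda+L\,\ind{n_\emptyset>0}-\frac R4+c\Delta_1 .
\end{equation}

\noindent
\textbf{Case 1:} $Z\leq K-1$.\\
Then $F=K-Z$ both before and after any transition. Suppose the seed serves a carrier that lacks $\ell\geq2$ pieces. Its weight $1/\ell$ becomes $1/(\ell-1)$ with probability $(\ell-1)/\ell$ and becomes $0$ otherwise, so the mean change in $Z$ is zero. Serving a peer that is not a carrier cannot lower $Z$. If $n_\emptyset>0$, the seed gives piece $j$ to an empty peer at rate $U_s/k$, which raises $Z$ by $1/(k-1)$. Thus $c\Delta_1\leq-L\,\ind{n_\emptyset>0}$, and \eqref{eq:final} gives $DV_k\leq-\lambda$.

\medskip\noindent
\textbf{Case 2:} $Z>K-1$.\\
By \eqref{eq:final} and $\Delta_1\leq U_s$, it suffices to show that $R\geq4(L+cU_s)$. If $N\geq2^{-k}s$, this holds for large $s$, because \eqref{eq:N} forces $R$ to grow linearly in $s$.

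Suppose instead that $N<2^{-k}s$. A largest club has at least $2^{-k}s$ members, and being exceptional depends only on the profile, so no carrier belongs to the largest club. At least $s-N\geq s/2$ peers lack piece $j$, so each carrier uploads at rate at least $\mu/2$. There are at least $Z$ carriers, and therefore $R\geq\mu(K-1)/2=4(L+cU_s)$.

\medskip
We have shown that $DV_k\leq-\lambda$ for all large $s$. Since $V_k\geq s$, the Foster-Lyapunov Proposition gives Theorem 2. \hfill$\blacksquare$

\end{document}
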